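\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Exact Asymptotics and Location of the Maximum\\ of Random Neumann Fourier Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian sums of Neumann eigenfunctions with wave numbers in $[a/\eps,b/\eps]$, on a bounded domain in $\R^d$ which is smooth or a product of smooth domains, such as a cube. We determine the tail of the ratio of maximum norm and $L^2$-norm up to a factor $1+o(1)$, at all levels up to a small power of $1/\eps$. This gives the optimal threshold in an estimate of Bl\"omker, Wacker and Wanner, as well as a Gumbel limit law. The boundary changes the leading constant once $d\ge3$. With probability tending to one, the maximum on a smooth domain is attained in the interior for $d\le2$ and on the boundary for $d\ge3$. On a cube of dimension $d\ge 2$ it is attained on a two-dimensional face. For a product eigenbasis on a domain with $n$ factors, the limit laws for size and location extend to independent standardized coefficients with bounded moments of some order $p>2d/n$.
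\end{abstract}

\tableofcontents

\section{Introduction}

The maximum norm of a random sum of oscillating functions is usually far smaller than the worst case allows. Since the work of Salem and Zygmund~\cite{SZ} and Kahane~\cite{Kahane}, this fact has been applied to many problems that are not random in origin. One of them is phase separation in the Cahn--Hilliard equation
\[
\del_t u=-\Delta(\eps^2\Delta u+u-u^3)\qquad\text{in }G ,
\]
with Neumann boundary conditions. Let $e_k$ be the Neumann eigenfunctions of $-\Delta$, with eigenvalues $\mu_k$. Near $u=0$ the mode $e_k$ grows at the rate $\mu_k(1-\eps^2\mu_k)$. The early patterns are therefore formed by the modes with $a\le\eps\sqrt{\mu_k}\le b$, for suitable constants $a<b$. How long the dynamics stay close to linear depends on the ratio of maximum norm and $L^2$-norm on the span of these modes. Wanner~\cite{Wanner} showed that this ratio is small for most functions in the span, and used this to improve the deterministic estimates for spinodal decomposition.

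With a view to the stochastic equation, Bl\"omker, Wacker and Wanner~\cite{BWW} studied the sum $f$ of these modes with independent standard normal coefficients. Their main estimate \cite[Theorem~6]{BWW} states that for $G=(0,1)$, $\delta>0$ and $q>1$,
\begin{equation}\label{e:bww}
\P\big(\|f\|_{L^\infty}>\eps^{-\delta}\|f\|_{L^2}\big)\le C\eps^q .
\end{equation}
For a simplified model with independent extreme values they obtained the threshold $C\log\eps^{-1}$, with probability tending to one. They also examined the special role of the endpoints, mainly numerically, and suggested that the corners play this role on a cube.

Kahane's method already allows one to replace $\eps^{-\delta}$ by a multiple of $(\log\eps^{-1})^{1/2}$, and more is known in several settings. For cosine polynomials with random signs, Hal\'asz~\cite{Halasz} found the sharp constant. Gumbel laws for Gaussian trigonometric polynomials in one variable are due to Turkman and Walker~\cite{TW} and Kabluchko~\cite{Kab}. Davis and Mikosch~\cite{DM} treated non-Gaussian coefficients, for the maximum over the Fourier frequencies. For random waves on compact manifolds, Burq and Lebeau~\cite{BL} identified the order of the maximum. On manifolds without boundary, Canzani and Hanin~\cite{CH} gave explicit upper bounds, and Feng, Yao and Adler~\cite{FYA} computed tail probabilities close to the worst case. The extremes of stationary Gaussian fields are well understood, see Piterbarg~\cite{Pit} and the recent paper of Beliaev and Hegde~\cite{BH}. To our knowledge, the effect of a Neumann boundary on the size and position of the maximum has not been determined.

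This is done in the present paper, for smooth domains and their products in every dimension. As in Berry's boundary-adapted waves~\cite{Berry}, a Neumann wall doubles the variance. A face of codimension $j$ thus has $2^j$ times the interior variance, but it offers only about $\eps^{-(d-j)}$ opportunities for a peak. Theorem~\ref{thm:main} turns this competition into an asymptotic formula for the distribution of the norm ratio. It shows that the optimal threshold for the failure probability $\eps^q$ is, to leading order,
\[
\Big(2\max_j\,2^j(d-j+q)\,\log\eps^{-1}\Big)^{1/2},
\]
where $j$ runs over the codimensions that occur in $\overline G$. In the setting of~\eqref{e:bww} we obtain
\[
\P\Big(\|f\|_{L^\infty}>2\sqrt{q\log\eps^{-1}}\;\|f\|_{L^2}\Big)\sim\frac{2\,\eps^q}{\sqrt{\pi q\log\eps^{-1}}},
\]
and these rare events are caused by the endpoints. Theorem~\ref{thm:gumbel} gives the joint limit law of the size and position of typical maxima. For $d\ge3$ they lie exactly on the boundary, and on a cube they lie on the two-dimensional faces rather than at the corners. A similar competition between faces is known in random coverage problems~\cite{Penrose}. The Gaussian Gumbel law for $d=1$ is only a variant of~\cite{TW,Kab}. All our results concern the random sum $f$ as $\eps\to0$, and not the nonlinear evolution.

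Section~\ref{sec:results} contains the setting and the results. In Section~\ref{sec:boundary} we compute the covariance up to the boundary and show that high maxima near a face lie on that face. Section~\ref{sec:faces} compares the sum on the faces with independent stationary fields, completes the proofs, and treats non-Gaussian coefficients.

\section{Sharp Probabilistic Bounds}\label{sec:results}

\subsection{Random Neumann Fourier Sums}

Throughout, $G=G_1\times\dots\times G_n\subset\R^d$, where each $G_i\subset\R^{d_i}$ is a bounded domain with $C^\infty$ boundary. Thus $n=1$ is a smooth domain, and $n=d$ is a box. For $0\le j\le n$ let $F_j$ be the set of $x\in\overline G$ with $x_i\in\del G_i$ for exactly $j$ indices $i$. Its $(d-j)$-dimensional measure is denoted by $|F_j|$; for $j=d$ this is the number of corners. Let $(e_k)$ be a real orthonormal basis of $L^2(G)$ consisting of Neumann eigenfunctions, with $-\Delta e_k=\mu_ke_k$.

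\begin{definition}\label{def:f}
Fix $0<a<b$ and let $\Lambda=\{k:a\le\eps\sqrt{\mu_k}\le b\}$. For independent standard normal variables $c_k$ we set
\[
f=\sum_{k\in\Lambda}c_ke_k,\qquad R_\eps=|G|^{1/2}\,\frac{\|f\|_{L^\infty(G)}}{\|f\|_{L^2(G)}} .
\]
By $x_\eps\in\overline G$ we denote any measurable choice of a point at which $|f|$ is maximal.
\end{definition}

The sums in~\cite{BWW} correspond to $G=(0,1)$ and $a^2,b^2=(1\mp\sqrt{1-\gamma})/2$ with $\gamma\in(0,1)$. We abbreviate
\[
L=\log\eps^{-1},\qquad \lambda=\frac{b^{d+2}-a^{d+2}}{(d+2)(b^d-a^d)},\qquad
h_m(v)=\frac{2\lambda^{m/2}}{(2\pi)^{(m+1)/2}}\,v^{m-1}e^{-v^2/2},
\]
and define the intensities
\[
I_j(u)=|F_j|\,\eps^{-(d-j)}\,h_{d-j}(2^{-j/2}u),\qquad I(u)=\sum_{j=0}^nI_j(u).
\]
All limits refer to $\eps\to0$. The constants $C,c>0$ do not depend on $\eps$.

\subsection{The Distribution of the Norm Ratio}

\begin{theorem}\label{thm:main}
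In the setting of Definition~\ref{def:f} there is an $\eta=\eta(G,a,b)>0$ such that, uniformly for $1\le u\le\eps^{-\eta}$,
\begin{equation}\label{e:main}
\P(R_\eps>u)=(1+o(1))\big(1-e^{-I(u)}\big).
\end{equation}
Moreover, for $0\le j\le n$ and uniformly for $\sqrt L\le u\le\eps^{-\eta}$,
\begin{equation}\label{e:loc}
\P(R_\eps>u,\ x_\eps\in F_j)\le I_j(u)+o(I(u)).
\end{equation}
\end{theorem}

The error in~\eqref{e:main} is relative, so the formula also covers very small probabilities. We postpone the proof and first derive the sharp form of~\eqref{e:bww}.

\begin{corollary}\label{cor:q}
Let $q>0$ and $\kappa(q)=\max_{0\le j\le n}2^j(d-j+q)$. Then $\P(R_\eps>\sqrt{2\kappa L})=O(\eps^q)$ holds for every $\kappa>\kappa(q)$, and fails for every $0<\kappa<\kappa(q)$. If $G=(0,1)$ and $q>1$, then
\[
\P\big(R_\eps>2\sqrt{qL}\big)\sim\frac{2\eps^q}{\sqrt{\pi qL}},\qquad
\P\big(x_\eps\in\{0,1\}\,\big|\,R_\eps>2\sqrt{qL}\big)\to1 .
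\]
\end{corollary}

\begin{proof}
We have $I_j(\sqrt{2\kappa L})=\eps^{2^{-j}\kappa-(d-j)+o(1)}$. The minimum over $j$ of $2^{-j}\kappa-(d-j)$ is strictly increasing in $\kappa$ and equals $q$ at $\kappa=\kappa(q)$. This gives the first claim. For $G=(0,1)$ one has
\[
I_0(u)=\frac{\sqrt\lambda}{\pi\eps}\,e^{-u^2/2},\qquad I_1(u)=\frac4{\sqrt\pi\,u}\,e^{-u^2/4}.
\]
At $u=2\sqrt{qL}$ the first term is of order $\eps^{2q-1}$, which is $o(I_1(u))$. Now apply \eqref{e:main} and~\eqref{e:loc}.
\end{proof}

\subsection{Size and Location of Typical Maxima}

Typical maxima are produced by the faces for which $2^j(d-j)$ is largest. Set
\[
j_*=0\ \text{ if }d=1,\qquad j_*=\min\{n,d-2\}\ \text{ if }d\ge2,\qquad m_*=d-j_*,
\]
and
\[
\Gamma_\eps=\frac{R_\eps^2}{2^{j_*+1}}-m_*L-\frac{m_*-1}2\log(2m_*L)-\log\frac{2|F_{j_*}|\lambda^{m_*/2}}{(2\pi)^{(m_*+1)/2}} .
\]

\begin{theorem}\label{thm:gumbel}
Assume one of the following.
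\begin{itemize}
\item[(a)] The $c_k$ are independent and standard normal.
\item[(b)] The $c_k$ are independent with mean zero and variance one, $\sup_k\E|c_k|^p<\infty$ for some $p>2d/n$, and each $e_k$ is a product of Neumann eigenfunctions of the factors $G_i$. (Put $R_\eps=0$ if $f=0$.)
\end{itemize}
Then $\P(x_\eps\in F_{j_*})\to1$, and $(\Gamma_\eps,x_\eps)$ converges in distribution to $(\Gamma,U)$. Here $\Gamma$ and $U$ are independent, $\P(\Gamma\le z)=\exp(-e^{-z})$, and $U$ is uniformly distributed on $F_{j_*}$.
\end{theorem}

The condition on the basis is void for smooth domains. For the cosine basis of a box, any $p>2$ is admissible. The main examples are as follows.
\begin{center}
\begin{tabular}{l|c|l}
Domain & Limit of $R_\eps/\sqrt L$ in probability & Location of the maximum\\\hline
smooth, $d=1,2$ & $\sqrt{2d}$ & interior\\
smooth, $d\ge3$ & $2\sqrt{d-1}$ & boundary\\
cube, $d\ge2$ & $2^{d/2}$ & two-dimensional faces
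\end{tabular}
\end{center}
The interior intensity $I_0$ alone would give the constant $\sqrt{2d}$, which is too small whenever $d\ge3$.

\section{Boundary Behavior}\label{sec:boundary}

\subsection{The Covariance up to the Boundary}

We rescale to $\Omega=G/\eps$, with factors $\Omega_i=G_i/\eps$ and orthonormal eigenfunctions $\varphi_k(x)=\eps^{d/2}e_k(\eps x)$. Let $t_i(x)=\operatorname{dist}(x_i,\del\Omega_i)$. With $A=\{\xi\in\R^d:a\le|\xi|\le b\}$ and $\nu=(2\pi)^{-d}|A|$, define
\[
X(x)=\nu^{-1/2}\sum_{k\in\Lambda}c_k\varphi_k(x),\qquad K(x,y)=\E X(x)X(y),\qquad
\rho(|z|)=\frac1{|A|}\int_Ae^{i\xi\cdot z}\,d\xi .
\]
The function $z\mapsto\rho(|z|)$ is smooth with bounded derivatives, and
\begin{equation}\label{e:rho}
\rho(\tau)=1-\tfrac\lambda2\tau^2+O(\tau^4),\qquad|\rho(\tau)|\le\frac C{1+\tau},\qquad\sup_{\tau\ge\delta}|\rho(\tau)|<1\quad(\delta>0).
\end{equation}
The decay holds because the indicator of $A$ has bounded variation.

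\begin{lemma}\label{lem:der}
For each multi-index $\beta$ we have $\sum_{\eps\sqrt{\mu_k}\le b+1}|\del^\beta\varphi_k(x)|^2\le C_\beta$ on $\overline\Omega$.
\end{lemma}

\begin{proof}
First let $n=1$, and let $w$ be a combination of the $e_k$ with $\eps\sqrt{\mu_k}\le b+1$. Elliptic regularity gives $\|w\|_{H^{2l}(G)}\le C_l\eps^{-2l}\|w\|_{L^2}$ for all $l$. By the Gagliardo--Nirenberg inequality, $\|\del^\beta w\|_{L^\infty}\le C\eps^{-|\beta|-d/2}\|w\|_{L^2}$, and duality yields the claim. For general $n$ we may use a product basis, since the sum does not depend on the basis. It is then at most the product of the corresponding sums for the factors.
\end{proof}

Intrinsic and Euclidean distances in $\overline\Omega$ are uniformly comparable. Hence $X$ and all its derivatives are uniformly bounded and Lipschitz as maps from $\overline\Omega$ to $L^2(\P)$.

The next lemma is a method of images with a polynomially small error. Its proof uses the classical wave equation approach to spectral kernels.

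\begin{lemma}\label{lem:cov}
For $S\subset\{1,\dots,n\}$ let $D_S(x,y)^2=|x-y|^2+4\sum_{i\in S}t_i(x)t_i(y)$, and let $\eta_0=1/(4d+16)$. Uniformly for $x,y\in\overline\Omega$,
\[
K(x,y)=\sum_{S\subset\{1,\dots,n\}}\rho\big(D_S(x,y)\big)+O(\eps^{\eta_0}).
\]
\end{lemma}

\begin{proof}
Put $T=\eps^{-1/4}$ and $s=\eps^{\eta_0}$. Fix $y$ and let $J=\{i:t_i(y)\le4T\}$.

\emph{Step 1: Coordinates.} For $i\in J$ use boundary normal coordinates in $\Omega_i$: write $\del\Omega_i$ as a graph over its tangent plane at the point closest to $y_i$, and take $z^i=t_i$ as the last coordinate. For $i\notin J$ keep Cartesian coordinates. With $O=\{z\in\R^d:z^i\ge0\text{ for }i\in J\}$ this gives a chart $\Psi:O\cap B(y',3T)\to\overline\Omega$, where $\Psi(y')=y$. Since the curvatures are $O(\eps)$, the matrix $D\Psi$ is within $O(\eps T)$ of a fixed orthogonal matrix, and $D^2\Psi=O(\eps)$. The set $N=\Psi(O\cap B(y',2T))$ contains $\overline\Omega\cap B(y,3T/2)$.

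For $S\subset J$ let $\sigma_S$ change the signs of the coordinates $z^i$ with $i\in S$. If $x=\Psi(z)\in N$ and $S\subset J$, then $D_S(x,y)=|z-\sigma_Sy'|+O(\eps T^2)$. In all other cases $D_S(x,y)\ge T$. By~\eqref{e:rho}, it suffices to show that, up to $O(s)$, the kernel $K(x,y)$ equals $\sum_{S\subset J}\rho(|z-\sigma_Sy'|)$ on $N$ and vanishes outside $N$.

\emph{Step 2: Waves.} Let $\chi_s\ge0$ be a standard radial mollifier supported in $B(0,s)$. On $\R^d$ define
\[
v=\sum_{S\subset J}\chi_s(\cdot-\sigma_Sy'),\qquad w(\tau)=\cos(\tau\sqrt{-\Delta})\,v .
\]
Then $\int_Ov=1$ and $\|w(\tau)\|_{H^2}\le Cs^{-2-d/2}$. The function $w(\tau)$ is even in each $z^i$ with $i\in J$, and its restriction to $O$ is supported within distance $|\tau|+s$ of $y'$. We write a tilde for transport by $\Psi$, followed by extension by zero. For $|\tau|\le T$, the function $\tilde w(\tau)$ is smooth and satisfies the Neumann conditions exactly. Moreover, $\|(\del_\tau^2-\Delta)\tilde w\|_{L^2}\le C\eps Ts^{-2-d/2}$. If $P$ is the square root of the Neumann operator $-\Delta$ on $\Omega$, Duhamel's formula gives
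\begin{equation}\label{e:duh}
\|\cos(\tau P)\tilde v-\tilde w(\tau)\|_{L^2(\Omega)}\le C\eps T^3s^{-2-d/2},\qquad|\tau|\le T .
\end{equation}

\emph{Step 3: Smooth cutoffs.} Let $\psi$ be smooth, even and supported in $[-b-1,b+1]$, with $0\le\psi\le1$ and $|\psi''|\le Cs^{-2}$. Then $\int|\hat\psi|\le C/s$ and $\int_{|\tau|>T}|\hat\psi|\le Cs^{-2}/T$. Put $W=\frac1{2\pi}\int_{-T}^T\hat\psi(\tau)w(\tau)\,d\tau$. Fourier inversion and~\eqref{e:duh} yield
\begin{equation}\label{e:L2}
\|\psi(P)\tilde v-\tilde W\|_{L^2(\Omega)}+\|W-\psi(\sqrt{-\Delta})v\|_{L^2(\R^d)}\le C\eps^{1/4}s^{-3-d/2}=Cs^{1+d/2}.
\end{equation}
Let $K_\psi$ be the kernel of $\psi(P)$, and let $k_\psi$ be the inverse Fourier transform of $\psi(|\xi|)$. Both are uniformly bounded and Lipschitz, the former by Lemma~\ref{lem:der}. Since $\int\tilde v=1+O(\eps T)$, we have the uniform estimates
\[
\psi(P)\tilde v=K_\psi(\cdot,y)+O(s),\qquad\psi(\sqrt{-\Delta})v=\sum_{S\subset J}k_\psi(\cdot-\sigma_Sy')+O(s).
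\]
Now average over a neighborhood of $x$ of diameter $O(s)$ and volume at least $cs^d$. By~\eqref{e:L2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{e:smooth}
K_\psi(x,y)=\sum_{S\subset J}k_\psi(z-\sigma_Sy')+O(s)\qquad\text{for }x=\Psi(z)\in N.
\end{equation}
For $x\notin N$ the same argument gives $K_\psi(x,y)=O(s)$, because $\tilde W$ vanishes on $B(x,s)$.

\emph{Step 4: The sharp cutoff.} Choose $\psi$ and $\psi_1$ as in Step~3 such that $|1_{[a,b]}-\psi|\le\psi_1$ on $[0,\infty)$, and such that $\psi_1$ is supported within distance $2s$ of $\{\pm a,\pm b\}$. Then $|k_{\psi_1}|\le Cs$ and $|k_\psi-\nu\rho(|\cdot|)|\le Cs$. Applying~\eqref{e:smooth} to $\psi_1$ gives $K_{\psi_1}(y,y)\le Cs$ for every $y$. Therefore
\[
|\nu K(x,y)-K_\psi(x,y)|\le K_{\psi_1}(x,x)^{1/2}K_{\psi_1}(y,y)^{1/2}\le Cs,
\]
and Step~3 completes the proof.
\end{proof}

Integrating $K(x,x)$ over $\Omega$ and using~\eqref{e:rho} gives $|\Lambda|=\nu|\Omega|(1+O(\eps^{\eta_0}))$. Hence
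\begin{equation}\label{e:RM}
R_\eps=(1+O(\eps^{\eta_0}))\Big(\frac1{|\Lambda|}\sum_{k\in\Lambda}c_k^2\Big)^{-1/2}M,\qquad\text{where }M=\max_{\overline\Omega}|X| .
\end{equation}

\subsection{Two Gaussian Estimates}

We use the inequalities of Dudley, Borell--TIS and Slepian in their standard forms~\cite{AT}.

\begin{lemma}\label{lem:tail}
Let $Y$ be a continuous centered Gaussian field on a subset of $\R^l$ of diameter at most $C_0$. Suppose that $\|Y(x)-Y(y)\|_{L^2(\P)}\le C_0|x-y|$ and $\Var Y\le\sigma^2$, where $\sigma\ge1/2$. Then $\P(\sup|Y|>u)\le Cu^le^{-u^2/(2\sigma^2)}$ for $u\ge1$, with $C=C(l,C_0)$.
\end{lemma}

\begin{proof}
We may assume that $u$ is large. Cover the index set by $Cu^l$ subsets of diameter at most $1/u$. On each of them $\E\sup Y\le C/u$ by Dudley's inequality. The Borell--TIS inequality bounds the probability for this subset by $2\exp(-(u-C/u)^2/(2\sigma^2))$.
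\end{proof}

\begin{lemma}\label{lem:slep}
Let $Y,Y'$ be centered Gaussian vectors in $\R^l$ whose covariance matrices differ by at most $\delta$ in each entry. For all $u_1,\dots,u_l\in\R$ and $s>0$,
\[
\P(\exists i:Y_i>u_i+3s\sqrt\delta)\le\P(\exists i:Y_i'>u_i)+(l+1)e^{-s^2/2}.
\]
\end{lemma}

\begin{proof}
Take independent standard normal variables $g_0,\dots,g_l$, independent of $Y$ and $Y'$, and set
\[
V_i=Y_i+\sqrt\delta\,g_0,\qquad V_i'=Y_i'+(\Var Y_i+\delta-\Var Y_i')^{1/2}g_i .
\]
These vectors have equal variances, and $V$ has the larger covariances. By Slepian's inequality, $V$ exceeds one of the levels $u_i+2s\sqrt\delta$ with at most the probability that $V'$ does. It remains to discard the events $g_0<-s$ and $g_i>s$ for $i\ge1$.
\end{proof}

\subsection{The Role of the Boundary Layer}

From now on let
\[
r=\eps^{-\theta},\qquad\eta=\frac\theta{8d},\qquad\mathcal U=\big[\tfrac12\sqrt L,\,2\eps^{-\eta}\big].
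\]
The constant $\theta\in(0,\eta_0]$ is fixed and small in terms of $G,a,b$, as required in the proofs of Propositions~\ref{prop:layer} and~\ref{prop:blocks}. Consider the layer
\[
D=\{x\in\overline\Omega:0<t_i(x)\le r\text{ for some }i\}.
\]
Just inside a face the variance is almost as large as on the face, so a variance bound for $X$ cannot exclude $D$. But an extremum off the face has vanishing normal derivative. At such a point we can replace $X$ by a field of smaller variance.

\begin{proposition}\label{prop:layer}
The layer $D$ is the union of a bounded number of sets $D_l$, carrying fields $Y_l$ which are linear in the $c_k$, with the following properties.
\begin{itemize}
\item[(i)] If $|X|$ attains its maximum at $x\in D_l$, then $Y_l(x)=X(x)$.
\item[(ii)] Uniformly for $u\in\mathcal U$ we have $\P(\max_l\sup_{D_l}|Y_l|>u)=o(I(u))$.
\end{itemize}
\end{proposition}

\begin{proof}
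Fix a set $J$ of $j\ge1$ indices, and consider the points of $D$ at which $t_i\le r$ holds exactly for $i\in J$. They can be covered by $C\eps^{-(d-j)}r^j$ unit balls. By Lemma~\ref{lem:cov}, the variance $V(x)=K(x,x)$ at these points satisfies
\begin{equation}\label{e:V}
V=V_0+O(1/r),\qquad V_0=\sum_{S\subset J}\rho\Big(2\big(\textstyle\sum_{i\in S}t_i^2\big)^{1/2}\Big)\le2^j .
\end{equation}
The function $V_0$ is smooth in $(t_i)_{i\in J}$, and $\del_{t_i}^2V_0=-2^{j+1}\lambda$ at the origin. Choose $t_0\in(0,1)$ such that $\del_{t_i}^2V_0\le-3\lambda$ for all $i\in J$ whenever all these variables lie in $[0,t_0]$.

On the subset where $t_i\ge t_0$ for some $i\in J$, we take $Y_l=X$. Here $V\le2^j-c$ by \eqref{e:rho} and~\eqref{e:V}.

At each remaining point we have $t_i<t_0$ for all $i\in J$, and $t_i>0$ for at least one of them. Fix such an $i$. Let primes denote derivatives along the normal line in the $i$-th factor, parametrized by $t=t_i$. The Neumann condition gives $X'(0)=0$, so that
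\[
H_i=\frac{X'(t)}t=\int_0^1X''(\tau t)\,d\tau .
\]
By Lemma~\ref{lem:der}, the field $H_i$ is uniformly Lipschitz in $L^2(\P)$, and $\Var H_i\le C_1$. On the segment $0\le t\le1$, estimate~\eqref{e:V} holds and both $V$ and $V_0$ have bounded third derivatives. Interpolation gives $V''=V_0''+o(1)$. As $V'(0)=0$, we obtain
\[
\Cov(X,H_i)=\frac{V'(t)}{2t}=\frac12\int_0^1V''(\tau t)\,d\tau\le-\lambda .
\]
On this subset we take $Y_l=X+(\lambda/C_1)H_i$. Its variance is at most $2^j-\lambda^2/C_1+o(1)$. At a maximum point of $|X|$ with $t_i>0$ we have $H_i=0$, which proves~(i).

In both cases $\Var Y_l\le2^j-c$, with $c\in(0,1]$ independent of $\theta$. By Lemma~\ref{lem:tail},
\[
\P\Big(\sup_{D_l}|Y_l|>u\Big)\le C\eps^{-(d-j)}r^ju^d\exp\Big(-\frac{u^2}{2(2^j-c)}\Big)\le Cr^nu^{d+1}e^{-c'u^2}I_j(u),
\]
where $c'>0$ is again independent of $\theta$. Since $u^2\ge L/4$, this is $o(I_j(u))$ provided that $n\theta<c'/8$.
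\end{proof}

\section{Extreme Values on the Faces}\label{sec:faces}

\subsection{A Model of Independent Blocks}

We now apply the usual block method of extreme value theory to all faces at once. Put $\ell=r^2$, and suppose that $m=d-j\ge1$. The closure of $F_j$ is a finite union of products of the compact manifolds $\del G_i$ and $\overline G_i$. Smooth triangulations of these factors decompose it into finitely many cells $\Phi(Q)$, where $Q\subset\R^m$ is a product of simplices and $\Phi$ is a smooth embedding.

In each $Q$ take the cubes of a grid of mesh $\eps\ell$ whose distance from $\del Q$ is at least $\eps\ell$. Shrink each of them to the concentric cube of side $\eps(\ell-r)$. We call the images under $\eps^{-1}\Phi$ \emph{blocks of type $j$}. If $n=d$, each corner of $\Omega$ is a block of type $d$ and measure one. The maps $\Phi$ are bi-Lipschitz with bounded second derivatives, which gives the following properties.
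\begin{itemize}
\item[(B1)] Distinct blocks have distance at least $cr$. On a block of type $j$, exactly $j$ of the $t_i$ vanish, and the others exceed $r$.
\item[(B2)] Each block $B$ of type $j<d$ is the image of a parallelepiped $B'\subset\R^m$ of diameter at most $C\ell$ which contains a ball of radius $c\ell$. The map changes distances by $O(\eps\ell^2)$ and volumes by a factor $1+o(1)$.
\item[(B3)] The part of $F_j/\eps$ outside the blocks has measure $O(\eps^{-m}/r)$ and can be covered by $C\eps^{-m}/r$ unit balls. It is empty for $j=d$.
\end{itemize}
For (B2), one replaces $\Phi$ by its linearization at the center of the cube.

Let $Z$ be the smooth centered stationary Gaussian field on $\R^m$ with covariance $\rho(|z-z'|)$. By~\eqref{e:rho} and \cite[Theorem~7.1]{Pit}, every fixed cube $Q\subset\R^m$ satisfies
\begin{equation}\label{e:pit}
\P\Big(\max_QZ>v\Big)=\big(\tfrac12+o(1)\big)|Q|\,h_m(v)\qquad\text{as }v\to\infty .
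\end{equation}
For $m=0$ this is the tail of a standard normal variable.

\begin{proposition}\label{prop:blocks}
Let $\mathcal B$ be any family of blocks. Assign a level $u_B\in\mathcal U$ to each $B\in\mathcal B$, denote its type by $j(B)$, and put $\Sigma=\sum_{B\in\mathcal B}|B|\,h_{d-j(B)}(2^{-j(B)/2}u_B)$. Uniformly in these choices,
\[
\P\Big(\max_B|X|>u_B\text{ for some }B\in\mathcal B\Big)=(1+o(1))(1-e^{-\Sigma})+O(e^{-\sqrt r/4}).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: One stationary block.} We claim that, uniformly for $v\ge2^{-n/2}\sqrt L/4$,
\begin{equation}\label{e:one}
\P\Big(\max_{B'}|Z|>v\Big)=(1+o(1))\,|B|\,h_m(v)=o(1).
\end{equation}
This is clear for $m=0$. For $m\ge1$, the upper bound follows from~\eqref{e:pit} by covering $B'$ with $(1+o(1))|B|$ unit cubes. It tends to zero if $\theta$ is small, since $|B|\le C\ell^m$.

For the lower bound fix $\delta\in(0,1)$. Take the $(1+o(1))|B|$ cubes of the unit grid inside $B'$ and shrink them to side $1-\delta$. We apply Bonferroni's inequality to the events $\{\max_Q(\pm Z)>v\}$, indexed by a cube and a sign. If two of them occur, then a field $\pm Z(z)\pm Z(z')$ on a product of two cubes exceeds $2v$. By~\eqref{e:rho}, its variance is at most $4(1-\zeta_\delta)$ for neighboring cubes, with some $\zeta_\delta>0$. In all other cases, including one cube with opposite signs, it is at most $4(1-\zeta)$ with $\zeta>0$ independent of $\delta$. By Lemma~\ref{lem:tail}, the sum over all pairs is at most
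\[
C|B|\,v^{2m}e^{-v^2/2}\big(e^{-\zeta_\delta v^2/2}+\ell^me^{-\zeta v^2/2}\big).
\]
This is $o(|B|h_m(v))$ if $\theta$ is small in terms of $\zeta$, $n$ and $d$. The first Bonferroni sum equals $((1-\delta)^m+o(1))|B|h_m(v)$. Letting $\delta\to0$ proves~\eqref{e:one}.

\emph{Step 2: Comparison.} Define a field $X^*$ on the union of the blocks. On $B$ it equals $2^{j(B)/2}Z_B$, transported from $B'$, where the $Z_B$ are independent copies of $Z$ in the appropriate dimensions. By Lemma~\ref{lem:cov}, (B1) and (B2), the covariances of $X$ and $X^*$ differ by at most $C/r$. Here we used $\eps^{\eta_0}+\eps\ell^2\le2/r$.

Apply Lemma~\ref{lem:tail} to first derivatives and sum over unit balls. Outside an event of probability $O(e^{-1/\eps})$, the gradients of $X$ on $\overline\Omega$ and of all $Z_B$ on $B'$ are bounded by $1/\eps$. We can therefore restrict both fields to a net of mesh $\eps^2$, which has at most $\eps^{-C}$ points, and change the maxima by only $O(\eps)$.

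Now use Lemma~\ref{lem:slep} in both directions, with $s=r^{1/4}$, for the vectors formed by $\pm X$ and by $\pm X^*$ on the net. Up to an error $O(e^{-\sqrt r/4})$, the probability in question lies between the corresponding probabilities for $X^*$ at the levels $u_B\pm Cr^{-1/4}$. Since $u_B\le2r^{1/8}$, these shifts change each term of $\Sigma$ by a factor $1+o(1)$. By independence and~\eqref{e:one}, both probabilities for $X^*$ equal
\[
1-\exp\big(-(1+o(1))\Sigma\big)=(1+o(1))(1-e^{-\Sigma}).\qedhere
\]
\end{proof}

\subsection{Distribution and Location of the Maximum}

Let $\mathcal E(u)$ be the event that some $|Y_l|$ exceeds $u$ on $D_l$, or that $|X|$ exceeds $u$ at a point outside $D$ and outside all blocks. If $M>u$ and $\mathcal E(u)$ does not occur, then by Proposition~\ref{prop:layer}(i) every maximum point of $|X|$ lies in a block.

On $(F_j/\eps)\setminus D$ the variance of $X$ is $2^j+O(1/r)$, and $u^2/r\to0$ for $u\in\mathcal U$. By (B3) and Lemma~\ref{lem:tail}, the part of this set outside the blocks contributes at most $Cu^dr^{-1}I_j(u)=o(I_j(u))$ to $\P(\mathcal E(u))$. Together with Proposition~\ref{prop:layer}(ii) this gives
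\begin{equation}\label{e:exc}
\P(\mathcal E(u))=o(I(u))\qquad\text{uniformly for }u\in\mathcal U .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u\in\mathcal U$. Apply Proposition~\ref{prop:blocks} to all blocks, with the common level $u$. By (B3) we have $\Sigma=(1+o(1))I(u)$. The additive error is $o(\min\{1,I(u)\})$, because $I(u)\ge e^{-u^2}\ge\exp(-4r^{1/4})$. With~\eqref{e:exc} we obtain
\[
(1+o(1))(1-e^{-I(u)})\le\P(M>u)\le\min\big\{1,\ (1+o(1))(1-e^{-I(u)})+o(I(u))\big\}.
\]
Considering bounded and large values of $I(u)$ separately, we see that \eqref{e:main} holds for $M$. Using only the blocks of type $j$ gives~\eqref{e:loc} for $M$.

It remains to normalize. The chi-square bound $\P(||\Lambda|^{-1}\sum c_k^2-1|>t)\le2e^{-|\Lambda|t^2/8}$ for $0<t<1$ and~\eqref{e:RM} show that $R_\eps=(1+O(\eps^{\eta_0}))M$ outside an event of probability $2\exp(-c\eps^{-1/2})$. This probability is negligible as before. For $u\le\eps^{-\eta}$ we have $u^2\eps^{\eta_0}\to0$, so multiplying $u$ by $1+O(\eps^{\eta_0})$ changes each $I_j(u)$ by a factor $1+o(1)$. Both claims follow for $\sqrt L\le u\le\eps^{-\eta}$.

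Finally, $I_0(u)\ge c\eps^{-1/2}$ for $1\le u\le\sqrt L$. By monotonicity of $\P(R_\eps>u)$, both sides of~\eqref{e:main} tend to one uniformly in this range.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gumbel} in case (a)]
For fixed $z$ let $u(z)$ be the value of $R_\eps$ at which $\Gamma_\eps=z$. Substitution gives $I_{j_*}(u(z))\to e^{-z}$. With $\kappa_j=2^j(d-j)$ we also have
\[
I_j(u(z))=\eps^{2^{-j}(\kappa_{j_*}-\kappa_j)+o(1)} .
\]
The sequence $\kappa_j$ increases strictly up to $j=d-2$, and $\kappa_{d-2}=\kappa_{d-1}>\kappa_d=0$. Thus $\kappa_j<\kappa_{j_*}$ for $j\ne j_*$, unless $d\ge2$ and $j=d-1\le n$. In that case $j_*=d-2$ and $u(z)^2=2^d(L+\frac14\log L)+O(1)$, so $I_{d-1}(u(z))=O(L^{-1/4})$. Hence $I_j(u(z))\to0$ for all $j\ne j_*$.

Let $A_0\subset\overline G$ be a continuity set for the law of $U$, and put $\omega=\P(U\in A_0)$. Among the blocks of type $j_*$, let $\mathcal B_1$ consist of those contained in $A_0/\eps$, and $\mathcal B_2$ of those disjoint from $A_0/\eps$. The other blocks of this type have total measure $o(\eps^{-m_*})$. Write $M_1$ and $M_2$ for the maxima of $|X|$ over the two families. Proposition~\ref{prop:blocks} and~\eqref{e:exc} give, for all $z,z_1,z_2\in\R$,
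\begin{gather}
\P\big(M_1\le u(z_1),\ M_2\le u(z_2)\big)\to\exp\big(-\omega e^{-z_1}-(1-\omega)e^{-z_2}\big),\label{e:j1}\\
\P\big(\mathcal E(u(z))\text{ occurs, or }|X|>u(z)\text{ on a block not in }\mathcal B_1\cup\mathcal B_2\big)\to0 .\label{e:j2}
\end{gather}
Letting $z\to-\infty$ afterwards, we conclude that with probability tending to one all maximum points lie in blocks of $\mathcal B_1\cup\mathcal B_2$. In particular $\P(x_\eps\in F_{j_*})\to1$.

By~\eqref{e:j1}, the rescaled maxima $M_1,M_2$ converge jointly to $\Gamma_1+\log\omega$ and $\Gamma_2+\log(1-\omega)$, with independent standard Gumbel variables $\Gamma_1,\Gamma_2$. The probability that the first limit is the larger one and is at most $z$ equals $\omega\exp(-e^{-z})$. Since $R_\eps/M=1+o(1/L)$ in probability, it follows that
\[
\P(\Gamma_\eps\le z,\ x_\eps\in A_0)\to\omega\exp(-e^{-z}).\qedhere
\]
\end{proof}

\subsection{Generalization to Non-Gaussian Coefficients}

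Now let the $c_k$ be as in case (b), so that in particular $p>2$. Let $g_k$ be independent standard normal variables. The next lemma uses the smooth maximum and the interpolation argument of Chernozhukov, Chetverikov and Kato~\cite{CCK}.

\begin{lemma}\label{lem:inv}
Let $\alpha>d/p$, and let $\mathcal T$ be a set with at most $\eps^{-C}$ elements. For $x\in\mathcal T$ let $u_x$ and $a_k(x)$ be real numbers with $\sum_{k\in\Lambda}a_k(x)^2\le C$ and $|a_k(x)|\le C\eps^\alpha$. Put $\mathcal M(c)=\max_x(\sum_kc_ka_k(x)-u_x)$. There is a $\delta>0$ such that, uniformly in the levels $u_x$,
\[
\P(\mathcal M(c)>\eps^\delta)\le\P(\mathcal M(g)>0)+o(1),
\]
and the same holds with $c$ and $g$ interchanged.
\end{lemma}

\begin{proof}
Choose $\alpha'\in(d/p,\alpha)$ and set $N=\eps^{-\alpha'}$. With probability $1-o(1)$ we have $|c_k|\le N$ for all $k\in\Lambda$. Let $\xi_k$ be the centered version of $c_k1_{\{|c_k|\le N\}}$. The centering changes $\mathcal M$ by at most $C\eps^{-d/2}N^{1-p}$, which is bounded by a positive power of $\eps$. Also $1-CN^{2-p}\le\Var\xi_k\le1$. By Lemma~\ref{lem:slep}, we may replace $g_k$ by $\tilde g_k=(\Var\xi_k)^{1/2}g_k$, at the cost of a polynomially small shift and an error $o(1)$. It thus suffices to compare $\xi$ and $\tilde g$, which we take to be independent.

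Let $\beta=\eps^{-(\alpha-\alpha')/4}$. Fix a smooth nondecreasing $\chi$ which is zero on $(-\infty,0]$ and one on $[1,\infty)$. For $z\in\R^{\mathcal T}$ define
\[
\Theta(z)=\chi\Big(\log\frac1{|\mathcal T|}\sum_xe^{\beta(z_x-u_x)}\Big),\qquad
\pi_x(z)=\frac{e^{\beta(z_x-u_x)}}{\sum_ye^{\beta(z_y-u_y)}} .
\]
Then $\Theta$ lies between the indicators of the sets where $\max_x(z_x-u_x)$ exceeds $(1+\log|\mathcal T|)/\beta$ and $0$. Directional derivatives of the logarithm are cumulants with respect to $\pi(z)$. Hence
\begin{equation}\label{e:soft}
|\del_{a_k}^3\Theta(z)|\le C\beta^3\sum_x\pi_x(z)|a_k(x)|^3,\qquad\pi_x(z+sa_k)\le e^{C\beta\eps^\alpha|s|}\pi_x(z).
\end{equation}

For $0<t<1$ set $W_k=\sqrt t\,\xi_k+\sqrt{1-t}\,\tilde g_k$ and $S=\sum_kW_ka_k$, and let $S^k=S-W_ka_k$. Then
\[
\frac d{dt}\E\Theta(S)=\sum_k\E\big[\dot W_k\,\del_{a_k}\Theta(S)\big].
\]
We expand the $k$-th term around $S^k$, which is independent of $(W_k,\dot W_k)$. The terms of order zero and one vanish, because $\E\dot W_k=\E\dot W_kW_k=0$. By~\eqref{e:soft}, the remainder is at most
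\[
C\beta^3\,\E\big[|\dot W_k|W_k^2e^{C\beta\eps^\alpha|W_k|}\big]\sum_x|a_k(x)|^3\,\E\pi_x(S^k).
\]
Since $|\xi_k|\le2N$ and $\beta\eps^\alpha N\le1$, the first expectation is at most $CN(t^{-1/2}+(1-t)^{-1/2})$. Independence, \eqref{e:soft} and $\E|W_k|\le1$ give $\E\pi_x(S^k)\le C\,\E\pi_x(S)$. Finally, $\sum_k|a_k(x)|^3\le C\eps^\alpha$ and $\sum_x\pi_x=1$. Summing over $k$ and integrating over $t$, we obtain
\[
\Big|\E\Theta\Big(\sum_k\xi_ka_k\Big)-\E\Theta\Big(\sum_k\tilde g_ka_k\Big)\Big|\le C\beta^3N\eps^\alpha=C\eps^{(\alpha-\alpha')/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gumbel} in case (b)]
Grieser~\cite{Grieser} proved that an $L^2$-normalized Neumann eigenfunction with eigenvalue $\mu$ on a smooth bounded domain in $\R^{d_i}$ has maximum norm at most $C(1+\mu)^{(d_i-1)/4}$. For $d_i=1$ this is trivial. For the product basis it follows that $\|\varphi_k\|_{L^\infty}\le C\eps^{n/2}$ for $k\in\Lambda$.

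Fix $\alpha\in(d/p,n/2)$. By Lemma~\ref{lem:der}, all derivatives of $\varphi_k$ are bounded. Interpolation on normal segments of unit length therefore bounds the second derivatives of $\varphi_k$ along them by $C\eps^\alpha$. Consequently, the coefficients of $X$ and of all fields $Y_l$ from Proposition~\ref{prop:layer} satisfy the assumptions of Lemma~\ref{lem:inv}.

These coefficient vectors are Lipschitz in $x$ for the Euclidean norm on $\R^\Lambda$. Moreover, $\sum_kc_k^2\le\eps^{-2d}$ with probability $1-o(1)$, and likewise for the $g_k$. Restriction to nets of mesh $\eps^{d+1}$ thus changes all suprema by $O(\eps)$. The events in \eqref{e:j1} and~\eqref{e:j2} are exceedance events for $\pm X$ and $\pm Y_l$, or complements of such events. A shift of $u(z)$ by a positive power of $\eps$ changes $z$ by $o(1)$. Hence Lemma~\ref{lem:inv} shows that \eqref{e:j1} and~\eqref{e:j2} remain true.

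With $p'=\min\{p/2,2\}>1$, the inequality of von Bahr and Esseen~\cite{vBE} gives $\E|\sum_{k\in\Lambda}(c_k^2-1)|^{p'}\le C|\Lambda|$. By~\eqref{e:RM} we again have $R_\eps/M=1+o(1/L)$ in probability. Proposition~\ref{prop:layer}(i) holds for arbitrary coefficients, so the rest of the proof of case~(a) applies unchanged.
\end{proof}

\addcontentsline{toc}{section}{References}
\footnotesize
\begin{thebibliography}{99}
\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{vBE} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36 (1965), 299--303.
\bibitem{BH} D.~Beliaev and A.~Hegde. High local maxima of stationary smooth Gaussian fields. arXiv:2602.20434.
\bibitem{Berry} M.~V. Berry. Statistics of nodal lines and points in chaotic quantum billiards: perimeter corrections, fluctuations, curvature. \emph{J. Phys. A} 35 (2002), 3025--3038.
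\bibitem{BWW} D.~Bl\"omker, P.~Wacker and T.~Wanner. Probabilistic estimates of the maximum norm of random Neumann Fourier series. arXiv:1603.04300.
\bibitem{BL} N.~Burq and G.~Lebeau. Injections de Sobolev probabilistes et applications. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 46 (2013), 917--962.
\bibitem{CH} Y.~Canzani and B.~Hanin. High frequency eigenfunction immersions and supremum norms of random waves. arXiv:1406.2309.
\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41 (2013), 2786--2819.
\bibitem{DM} R.~A. Davis and T.~Mikosch. The maximum of the periodogram of a non-Gaussian sequence. \emph{Ann. Probab.} 27 (1999), 522--536.
\bibitem{FYA} R.~Feng, D.~Yao and R.~J. Adler. Critical radii and suprema of random waves over Riemannian manifolds. arXiv:2501.10798.
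\bibitem{Grieser} D.~Grieser. Uniform bounds for eigenfunctions of the Laplacian on manifolds with boundary. \emph{Comm. Partial Differential Equations} 27 (2002), 1283--1299.
\bibitem{Halasz} G.~Hal\'asz. On a result of Salem and Zygmund concerning random polynomials. \emph{Studia Sci. Math. Hungar.} 8 (1973), 369--377.
\bibitem{Kab} Z.~Kabluchko. The maximum of the Gaussian $1/f^\alpha$-noise in the case $\alpha<1$. arXiv:1010.1902.
\bibitem{Kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, second edition. Cambridge University Press, 1985.
\bibitem{Penrose} M.~D. Penrose. Random Euclidean coverage from within. \emph{Probab. Theory Related Fields} 185 (2023), 747--814.
\bibitem{Pit} V.~I. Piterbarg. \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, 1996.
\bibitem{SZ} R.~Salem and A.~Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.} 91 (1954), 245--301.
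\bibitem{TW} K.~F. Turkman and A.~M. Walker. On the asymptotic distributions of maxima of trigonometric polynomials with random coefficients. \emph{Adv. in Appl. Probab.} 16 (1984), 819--842.
\bibitem{Wanner} T.~Wanner. Maximum norms of random sums and transient pattern formation. \emph{Trans. Amer. Math. Soc.} 356 (2004), 2251--2279.
\end{thebibliography}
\end{document}
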